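# Neural Computing with Large Weights in Only Two Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Large weights can be removed from a network of linear threshold elements (LTEs), at a cost in depth and size. Siu and Bruck simulated depth $d$ with arbitrary weights by depth $2d+1$ with polynomially bounded weights, and Goldmann, Håstad and Razborov lowered this to $d+1$. We prove that *no added depth* is needed to make all weights small outside the last two layers. For $d=2$, it is known that "two" cannot be replaced by "one". We also give a smaller simulation of depth $d+1$ in which all weights are small. It turns a network with $n$ inputs and $s$ elements of fan-in $m$ into one with $O(nsm^{3/2})$ elements. For a single LTE this gives $O(n^{5/2})$ elements, where earlier constructions use about $n^4$ or more. Up to logarithmic factors, this is optimal among constructions that approximate the LTE uniformly by a scaled sum of small-weight LTEs with coefficients $\pm1$.

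## 1 Introduction

The weights of a neural network have to be stored with limited precision, yet a single threshold element may need weights exponential in its fan-in. Siu and Bruck [14] showed that depth can be exchanged for precision. Two questions follow. Which weights can be made small without adding any depth? And when a layer is added, how many elements are needed? We show that only the last two layers ever need large weights, and that one added layer removes all large weights with far fewer elements than were used before.

**Linear Threshold Elements:** We write $[Q]$ for 1 if the statement $Q$ holds and 0 otherwise. An LTE of fan-in $m$ computes

$$g(y)=[F(y)\ge 0],\qquad F(y)=\sum_{i=0}^m w_iy_i,$$

where $y\in\{0,1\}^m$ and $y_0=1$. By [13], there is an absolute integer constant $c_0$ such that the weights can be taken to be integers with $|w_i|<(m+1)^{c_0m}$. We assume that the network to be simulated is given in this form.

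**Threshold Networks:** A network of depth $d$ consists of LTEs in layers $1,\dots,d$, with the output element in layer $d$. Each element reads inputs and elements of earlier layers. The *size* is the number of elements. Weights are *small* if they are integers bounded by a polynomial in the number $n$ of inputs. We write $LT_d$ for the class of functions computed in depth $d$ and polynomial size, and $\widehat{LT}_d$ for the subclass with small weights. In $LT_k\circ\widehat{LT}_{d-k}$, only the first $d-k$ layers are required to have small weights.

The main theorem of [14] is $LT_d\subseteq\widehat{LT}_{2d+1}$. Goldmann, Håstad and Razborov [6] proved $LT_d\subseteq\widehat{LT}_{d+1}$, and their method needs no added layer if the output element already has small weights. Goldmann and Karpinski [7] made the simulation explicit, and Hofmeister [11] simplified it. The smallest depth-2 simulations of one LTE known to us are those of Amano and Maruoka. They have $\tilde O(n^5)$ elements in [2], and $\tilde O(n^5)$ wires, corresponding to about $n^4$ elements, in [3].

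Less is known about preserving depth when the output has large weights. Chattopadhyay and Mande [4] proved that $LT_1\circ\widehat{LT}_1\ne LT_2$, so at depth 2 the first layer cannot be made small. Chen [5] made it small at the cost of an additional OR gate on top.

**Main Results:** We first prove that

$$LT_d=LT_2\circ\widehat{LT}_{d-2}\qquad\text{for every } d\ge3 .$$

In particular, large weights in the first layer add no power at any depth above 2. The construction is deterministic, and its size bound does not depend on $d$. To our knowledge the statement is new for every $d\ge 3$. It also recovers the bound $d+1$ for all $d$ from the case $d=2$.

We then give a simulation of depth $d+1$ and size $O(nsm^{3/2})$. For one LTE it has $O(n^{5/2})$ elements and $O(n^{7/2})$ wires. It comes from a uniform approximation, and we show that the total coefficient weight needed to approximate an LTE within $\varepsilon$ is $\tilde\Theta(n^{5/2}/\varepsilon)$ in the worst case.

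Several ingredients are borrowed. Truncating weights and reducing them modulo many primes goes back to [6, 7, 11, 3]. The decomposition into equations is due to Hansen and Podolskii [10], and Chen [5] used the fact that modular tests of these equations err in only one direction. Certifying a computation by counting is familiar from [12, 15]. The new step in Theorem 1 is to let the modular copies of a network supply the counts that certify one another, within the available depth. Theorem 2 removes randomness by repetition, as in [1]. The lower bound combines a standard rank argument, the discriminator method of [8], and a level-set argument in the manner of Halász [9].

## 2 Main Results

**Definition:** Let $B\ge2$ and $L\ge1$ be integers with $|w_i|<B^L$ for all $i$. Put

$$F_l(y)=\sum_{i=0}^m\lfloor w_i/B^l\rfloor\,y_i\quad(0\le l\le L),\qquad G_l=F_l-BF_{l+1}\quad(0\le l<L).$$

Then $F_0=F$. The coefficients of $G_l$ lie in $\{0,\dots,B-1\}$, and those of $F_L$ lie in $\{0,-1\}$.

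Both simulations start from the following known decomposition (see [11, 10]).

**Lemma 1** *For every vector $y$ of nonnegative integers,*

$$[F\ge0]=[F_L\ge0]+\sum_{l=0}^{L-1}[0\le F_l<G_l].\tag{1}$$

*On Boolean inputs, every LTE is therefore a sum of polynomially many functions $[A=0]$, where each $A$ is an affine form with integer coefficients of polynomially many bits.*

**Proof:** We have $G_l\ge0$, and $F_{l+1}\ge0$ if and only if $F_l\ge G_l$. So the $l$th term equals $[F_l\ge0]-[F_{l+1}\ge0]$, and the sum telescopes.

For Boolean $y$, take $B=2$, so that $0\le G_l\le m+1$. Then $[F_L\ge0]=[F_L=0]$ and

$$[0\le F_l<G_l]=\sum_{0\le a<c\le m+1}\big[(m+2)(F_l-a)+(G_l-c)=0\big].\qquad\blacksquare$$

**Simulation at the same depth:** We run one copy of the lower layers modulo each of many primes. Most copies are correct. Averaging them is not enough, because large output weights magnify the remaining error. Instead, we identify the incorrect copies exactly and switch them off.

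**Theorem 1** *Let $d\ge3$. Every network of depth $d$ with $n$ inputs and size $s$ is equivalent to a network of depth $d$ and size $(n+s)^{O(1)}$ whose first $d-2$ layers have integer weights of magnitude $(n+s)^{O(1)}$. The exponents are absolute, and the construction takes deterministic polynomial time. Hence*

$$LT_d=LT_2\circ\widehat{LT}_{d-2}.$$

**Proof:** *Equations.* Apply Lemma 1 to every element except the output, and substitute the resulting sums wherever these elements are read. For $1\le j\le d-1$ we obtain a set $E_j$ of *tests* $e=[A_e=0]$. Here $A_e$ is an integer affine form in the inputs and the tests of earlier layers. The function computed is

$$f=\Big[\sum_v\alpha_v v\ge0\Big],\tag{2}$$

where $v$ ranges over the tests, the inputs and the constant 1. Put $A_v=x_i-1$ when $v=x_i$, and $A_v=0$ when $v=1$. Then $v=[A_v=0]$ in every case.

Let $S$ be the number of inputs and tests. Choose an integer $b\ge 1$ such that the absolute values of the coefficients of each $A_e$ sum to less than $2^b$. Both $S$ and $b$ are polynomial in $n+s$.

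*Copies.* Let $p$ range over the first $R=4S^2b$ primes, all of which are polynomially bounded. For tests in layers $1,\dots,d-2$, define recursively

$$e^p=[A_e^p\equiv0\pmod p],$$

where $A_v^p$ denotes $A_v$ with each test $e'$ replaced by $e'^{\,p}$. The form $A_v^p$ is then defined for every $v$, including $v\in E_{d-1}$.

Let $\bar A$ be $A_e^p$ with its coefficients reduced into $\{0,\dots,p-1\}$. Its arguments are Boolean, so $0\le\bar A<(S+1)p$ and

$$e^p=\sum_{k=0}^{S}\big([\bar A\ge kp]-[\bar A\ge kp+1]\big).$$

By induction, for $e\in E_j$ the value $e^p$ is a signed sum of LTEs in layer $j$ with polynomially bounded weights. The summation takes no layer, since it is absorbed by the elements that read it.

Fix an input $x$. Call $p$ *correct through $j$* if $e^p=e$ for all tests in layers $1,\dots,j$, and *correct* if it is correct through $d-2$. By induction on the layers, a prime that divides none of the nonzero values $A_e$ is correct. So at most $Sb$ primes are incorrect.

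*Recognizing the correct copies.* For $j\le d-2$ put

$$C_j=\sum_{e\in E_j}e,\qquad C_j^p=\sum_{e\in E_j}e^p,\qquad D_j^p=R\,C_j^p-\sum_qC_j^q,$$

where $q$ ranges over all $R$ primes. We have $|D_j^p|\le SR$. Each incorrect prime changes the last sum by at most $S$, so

$$\big|D_j^p-R(C_j^p-C_j)\big|\le S^2b=R/4.$$

Suppose that $p$ is correct through $j-1$. Then $A_e^p=A_e$ for $e\in E_j$, and hence $e^p\ge e$. Errors in layer $j$ therefore cannot cancel in the count. It follows that

$$D_j^p\le R/4\ \text{ if $p$ is correct through $j$},\qquad D_j^p\ge 3R/4\ \text{ otherwise}.\tag{3}$$

For $1\le j\le d-3$, place the element $a_j^p=[D_j^p\ge R/4+1]$ in layer $j+1$. Its weights are polynomially bounded. Define

$$Z^p=R/4-D_{d-2}^p-(S+1)R\sum_{j=1}^{d-3}a_j^p .$$

This is an integer affine form in elements of the first $d-2$ layers.

We claim that $Z^p\ge0$ if and only if $p$ is correct. If $p$ is correct, then (3) shows that all $a_j^p$ vanish and $Z^p\ge0$. Otherwise let $j$ be the first layer in which copy $p$ errs. If $j\le d-3$, then $a_j^p=1$ and $Z^p\le R/4+SR-(S+1)R<0$. If $j=d-2$, then $Z^p\le R/4-3R/4<0$. This proves the claim.

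*The last two layers.* Choose an integer $K$ exceeding $|Z^p|$ for all $p$ and all inputs. For each $p$ and $v$, place two elements in layer $d-1$ and form their difference

$$h_v^p=[KA_v^p+Z^p\ge0]-[A_v^p\ge1].$$

Checking the three possible signs of $A_v^p$ gives $h_v^p=[Z^p\ge0]\,[A_v^p=0]$. Thus $h_v^p=v$ if $p$ is correct, and $h_v^p=0$ otherwise. Consequently

$$\sum_p\sum_v\alpha_vh_v^p=\Gamma\sum_v\alpha_vv,$$

where $\Gamma\ge R-Sb>0$ is the number of correct primes. By (2), one element in layer $d$ that compares the left side with 0 computes $f$. ∎

**Simulation with few elements:** We now allow one more layer and make every weight small. The savings come from two choices. Residues with mean zero leave only about $\sqrt m$ relevant multiples of each prime. Independent primes for the terms of (1) make large errors so unlikely that $O(n)$ copies suffice.

We use Hoeffding's inequality: a sum of $k$ independent variables, each confined to an interval of length $p$, deviates from its mean by $Kp$ or more with probability at most $2e^{-2K^2/k}$. In the next lemma, LTEs are also evaluated on non-Boolean integer vectors, by the same formula.

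**Lemma 2** *Let $g$ be an LTE of fan-in $m$, let $L=c_0m$, and let $N\ge(m+1)(L+1)$ be an integer. Put $I=\{0,\dots,L+1\}$. There is a random sum $\tilde g$ of $O(m^{3/2}\sqrt{\log N})$ LTEs, with coefficients $\pm1$ and integer weights of magnitude $N^{O(1)}$, such that:*

*(i) $\tilde g$ always maps $I^m$ into $I$;*

*(ii) $\Pr(\tilde g(y)\ne g(y))\le2N^{-2}$ for every $y\in\{0,1\}^m$;*

*(iii) $\Pr(\tilde g(y)\ge j+1)\le N^{-2j}$ for every $y\in I^m$ and every integer $j\ge1$.*

**Proof:** Use (1) with $B=N$. On $I^m$ we have $0\le G_l<N^2$ and $|F_l|\le N^{L+1}$. Put $K=\lceil\sqrt{2(m+1)\ln N}\,\rceil$.

Independently for each $l<L$, choose $p$ uniformly among the first $N^6$ primes exceeding $N^2$. These primes are $N^{O(1)}$. Let $r_i\in\{0,\dots,p-1\}$ be the residue of the $i$th coefficient of $F_l$. Independently for each $i$, set $u_i=r_i-p$ with probability $r_i/p$, and $u_i=r_i$ otherwise. Given $p$, the form $U=\sum_{i=0}^m u_iy_i$ has mean zero and is congruent to $F_l$ modulo $p$. Define

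$$H_l=\sum_{|k|\le K}\big([U\ge kp]-[U-G_l\ge kp]\big),\qquad \tilde g=[F_L\ge0]+\sum_{l<L}H_l.$$

This uses $O(LK)$ elements with weights of magnitude $N^{O(1)}$. The value $H_l$ counts the integers $k$ with $|k|\le K$ and $0\le U-kp<G_l$. Since $G_l<p$, it is 0 or 1, which proves (i).

Fix $y\in I^m$. Call $l$ a *false positive* if $H_l=1$ although the $l$th term of (1) is 0. In that case $p$ divides one of the integers $F_l-a$ with $0\le a<G_l$, all of which are nonzero. There are fewer than $N^2$ of them. Each has magnitude at most $N^{L+2}$, and hence at most $N$ prime factors above $N^2$. So $l$ is a false positive with probability at most $N^{-3}$, independently for different $l$.

At most one term on the right of (1) equals 1. Therefore $\tilde g\ge j+1$ requires $j$ false positives. This has probability at most $L^jN^{-3j}\le N^{-2j}$, which proves (iii).

Finally, let $y$ be Boolean. A false positive occurs with probability at most $N^{-2}$. If the $l$th term of (1) is 1, then $U-kp=F_l$ for $k=\lfloor U/p\rfloor$. So $H_l=1$ unless $|U|\ge Kp$. By Hoeffding's inequality, the exception has probability at most $2N^{-4}\le N^{-2}$. This proves (ii). ∎

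**Theorem 2** *Let $f$ be computed by a network of depth $d$ with $n$ inputs, size $s\le2^n$ and fan-in at most $m$. Let $2^{-n}\le\varepsilon\le1/4$. There are $O(nsm^{3/2}/\varepsilon)$ LTEs arranged in $d$ layers, with integer weights polynomial in $n$, $s$ and $1/\varepsilon$, and a sum $P$ of some of them with coefficients $\pm1$, such that*

$$|P(x)/R-f(x)|\le\varepsilon\qquad\text{for all }x\in\{0,1\}^n.$$

*Here $R=O(n/\varepsilon)$ is a positive integer depending only on $n$, $s$ and $\varepsilon$. In particular, $f$ has a network of depth $d+1$ and size $O(nsm^{3/2})$ with weights polynomial in $n+s$.*

**Proof:** We may assume that $m\le n+s$ and, by adding zero weights, that all fan-ins equal $m$. Let $N=\lceil c_1(n+s)^2/\varepsilon^2\rceil$. Choose the absolute constant $c_1$ so that Lemma 2 applies, $N\ge2s$, and $N\ge4/\varepsilon^2>e^4$.

Replace each element $g$ by an independent $\tilde g$, absorbing each sum into the elements that read it. Let $\tilde f$ be the sum that replaces the output. Fix $x$ and put $X=|\tilde f(x)-f(x)|$.

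Applying (ii) to every element at its true input gives $\Pr(X\ge1)\le2sN^{-2}\le N^{-1}$. For $j\ge2$, the event $X\ge j$ implies $\tilde f(x)\ge j$. Condition on the random choices for all elements other than the output. By (i), the output then receives a fixed vector in $I^m$, so (iii) gives $\Pr(X\ge j)\le N^{-2(j-1)}\le N^{-j}$. Hence

$$\mathbb E\,N^{X/2}\le1+\sum_{j\ge1}N^{-j/2}\le1+2N^{-1/2}\le e^{\varepsilon}.$$

Let $P$ be the sum of $R=\lceil8n/(\varepsilon\log_2N)\rceil$ independent copies of $\tilde f$. By Markov's inequality,

$$\Pr\big(|P(x)-Rf(x)|\ge\varepsilon R\big)\le(e/\sqrt N)^{\varepsilon R}\le N^{-\varepsilon R/4}\le2^{-2n}.$$

So with probability at least $1-2^{-n}$, the approximation holds for all $x$.

Since $\log N=O(n)$, we have $R=O(n/(\varepsilon\log N))$. The number of elements is therefore $O(Rsm^{3/2}\sqrt{\log N})=O(nsm^{3/2}/\varepsilon)$. For the last assertion, take $\varepsilon=1/4$ and add the element $[P\ge\lceil R/2\rceil]$. ∎

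Together, the two theorems reduce the $2^d$ ways of placing large weights in $d$ layers to at most three. The first two cases below also follow from [6]. The third is new.

**Corollary 1** *Fix $d\ge3$, and prescribe for each layer whether its weights are small or arbitrary. The class computed in polynomial size is*

- *$\widehat{LT}_d$, if layer $d$ is small;*
- *$LT_1\circ\widehat{LT}_{d-1}$, if layer $d$ is arbitrary and layer $d-1$ is small;*
- *$LT_d$, if both are arbitrary.*

**Proof:** The third case is Theorem 1. For the others, insert identity elements so that no wire skips a layer. Consider a small-weight element $[u_0+\sum u_if_i\ge0]$ with $f_i\in LT_j$. Approximate each $f_i$ by $P_i/R$ using Theorem 2, with an inverse-polynomial $\varepsilon$ satisfying $\varepsilon\sum|u_i|<1/2$. The element then equals $[(2u_0+1)R+2\sum u_iP_i\ge0]$, which lies in $\widehat{LT}_{j+1}$. Apply this to the output in the first case, and to every element of layer $d-1$ in the second. ∎

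**Limits of uniform approximation:** For one LTE, Theorem 2 uses about $n/\varepsilon$ copies of about $n^{3/2}$ elements each. We show that both factors are needed. The second is handled by harmonic analysis, for which we take the variables in $\{1,-1\}$. Expectations below are over uniform $x$ unless stated otherwise.

**Lemma 3** *For all large $n$ there are $w\in[\frac12,1]^n$ and an odd function $\Psi:\{1,-1\}^n\to\mathbb R$, with the same sign as $w\cdot x$, such that $\mathbb E|\Psi|=\Omega(\sqrt n)$ and the following holds. For each constant $c\ge1$, every $g=[u\cdot x\ge\theta]$ with integers $|u_i|\le n^c$ satisfies*

$$|\mathbb E\,\Psi g|=O\!\left(\frac{\log n}{n}\right).$$

**Proof:** For $\xi\in\mathbb R^n$ put $\|\xi\|=(\sum_i\sin^2\xi_i)^{1/2}$. This quantity is even, subadditive, and at most the Euclidean length of $\xi$. Moreover,

$$|\mathbb E\,e^{i\xi\cdot x}|=\prod_j|\cos\xi_j|\le e^{-\|\xi\|^2/2}.\tag{4}$$

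Put $\lambda=\sqrt n/60$ and $T=2^{n/10^4}$. We call a quantity *negligible* if its magnitude is $2^{-\Omega(n)}$. For example, $Te^{-\lambda^2/2}$ is negligible.

*Choice of $w$.* We find $w$ such that

$$\|tw\|\ge3\lambda\min(|t|,1)\qquad\text{for all }|t|\le T.\tag{5}$$

For $|t|\le1$ this holds for every $w\in[\frac12,1]^n$, since $|\sin tw_i|\ge|t|/\pi$.

Now choose the $w_i$ independently and uniformly. For $t\ge1$, the mean of $\cos2tw_i$ has magnitude at most $|\sin(t/2)|/(t/2)<0.96$, so the mean of $\sin^2tw_i$ exceeds $0.02$. By Hoeffding's inequality, $\|tw\|\ge\sqrt n/10$ except with probability $2e^{-2n/10^4}$. Some $w$ therefore satisfies this at all multiples of $1/20$ in $[1,T]$. Changing $t$ by at most $1/20$ changes $\|tw\|$ by at most $\sqrt n/20$, and (5) follows.

*Choice of $\Psi$.* Let $F=w\cdot x$, $\alpha=T^{-1/2}$, $\beta=T^{-1/4}$ and $\mu(t)=e^{-\alpha|t|}-e^{-\beta|t|}$. Define

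$$\Psi=\frac F{F^2+\alpha^2}-\frac F{F^2+\beta^2}=\int_0^\infty\mu(t)\sin(tF)\,dt .$$

This is odd and has the sign of $F$.

Put $\phi(t)=\prod_i\cos tw_i$ and $\rho=\int_0^1\phi$. We have $\phi\ge0$ on $[0,1]$ and $\phi\ge1/2$ on $[0,n^{-1/2}]$, so $\rho\ge1/(2\sqrt n)$. For $\alpha\le h\le\beta$, let $k_h=h/(F^2+h^2)$. Then

$$\mathbb E\,k_h=\int_0^\infty e^{-ht}\phi(t)\,dt=\rho+\text{negligible},$$

uniformly in $h$. Indeed, the range $[0,1]$ gives $\rho+O(\beta)$. The range $[1,T]$ is negligible by (4) and (5), and the remainder has magnitude at most $e^{-\alpha T}/\alpha$.

We also have the pointwise bound

$$\int_\alpha^\beta k_h\frac{dh}h\le4\pi|\Psi|+2k_\alpha+2k_\beta .$$

To check it, consider three cases.

- If $|F|<\alpha$, the integral is at most $1/\alpha\le2k_\alpha$.
- If $|F|>\beta$, it is at most $\beta/F^2\le2k_\beta$.
- Otherwise it is at most $\pi/(2|F|)$, while $|\Psi|\ge1/(8|F|)$.

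Taking expectations and using $\ln(\beta/\alpha)=\Omega(n)$ gives $\mathbb E|\Psi|=\Omega(n\rho)=\Omega(\sqrt n)$.

*Correlation with $g$.* Let $J=n\lceil n^c\rceil$, so that $u\cdot x$ is an integer of magnitude at most $J$. Then

$$g=\int_{-\pi}^{\pi}\gamma(\tau)e^{i\tau u\cdot x}d\tau,\qquad \gamma(\tau)=\frac1{2\pi}\sum_{k\ge\theta,\ |k|\le J}e^{-ik\tau},$$

and $|\gamma(\tau)|\le\min(J,1/|\tau|)$. By (4),

$$|\mathbb E\,\Psi g|\le\int_{-\pi}^\pi\int_{\mathbb R}|\gamma(\tau)|\,\mu(t)\,e^{-\|tw+\tau u\|^2/2}\,dt\,d\tau.\tag{6}$$

Since $0\le\mu(t)\le\min(\beta|t|,e^{-\alpha|t|})$, the ranges $|t|<J$ and $|t|>T/n$ contribute negligibly. So do the remaining pairs with $\|tw+\tau u\|>\lambda$. For $0<\delta\le\pi$ and $1\le r\le\lambda$, consider the compact set

$$Q(\delta,r)=\{(t,\tau):J\le|t|\le T/n,\ |\tau|\le\delta,\ \|tw+\tau u\|\le r\}.$$

We claim that its area is at most $10\,\delta r^2/\lambda^2$.

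If $(t,\tau)$ and $(t',\tau)$ both belong to it, then $\|(t-t')w\|\le2r$, and (5) gives $|t-t'|\le2r/(3\lambda)$. It thus suffices to show that its projection $V$ on the $\tau$-axis has measure at most $15\delta r/\lambda$.

We may assume that the set contains a point $(t_*,\tau_*)$, and by symmetry that $\tau_*\ge0$. Define

$$\nu(\tau)=\inf_{t\in\mathbb R}\big(\|tw+\tau u\|+n|t|/T\big).$$

This function is even and subadditive, and $\nu(\tau)\le\|\tau u\|$. Hence it is continuous and $\nu(0)=0$. On $V$ we have $\nu\le r+1\le2r$.

Suppose that $\nu<\lambda$ throughout $[0,\tau_*]$. Put $\tau_j=j\tau_*/J$ for $0\le j\le J$. We can then choose $t_j$ with $|t_j|\le T/2$ and $\|t_jw+\tau_ju\|\le\lambda$, taking $t_0=0$ and $t_J=t_*$. Consecutive choices satisfy

$$\|(t_{j+1}-t_j)w\|\le2\lambda+\pi/\sqrt n<3\lambda.$$

By (5), $|t_{j+1}-t_j|<1$. Thus $|t_*|<J$, a contradiction.

So $\nu$ reaches $\lambda$ on $[0,\delta]$. For each integer $0\le k\le\lambda/(5r)$, continuity gives $\sigma_k\in[0,\delta]$ with $\nu(\sigma_k)=5rk$. On $V+\sigma_k$ we have $|\nu-5rk|\le2r$. These translates are therefore disjoint subsets of $[-\delta,2\delta]$, and there are at least $\lambda/(5r)$ of them. This proves the claim.

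Summing over level sets now gives

$$\iint_{Q(\delta,\lambda)}e^{-\|tw+\tau u\|^2/2}\,dt\,d\tau\le\sum_{r=1}^\infty e^{-(r-1)^2/2}\,\frac{10\,\delta r^2}{\lambda^2}=O(\delta/n).$$

Cover the $\tau$-range of (6) by the interval $|\tau|\le\delta$ with $\delta=1/J$, and by $O(\log n)$ sets of the form $\delta/2\le|\tau|\le\delta$. On each piece $|\gamma|\le2/\delta$, so each contributes $O(1/n)$. ∎

**Theorem 3** *Fix $c\ge1$. For all large $n$ there is an LTE $f$ of $n$ variables with the following property. Let $n^{-c}\le\varepsilon\le1/4$, and let $P=\sum_ja_jg_j$, where the $a_j$ are integers and the $g_j$ are LTEs with integer weights of magnitude at most $n^c$. If $|P/R-f|\le\varepsilon$ everywhere for some $R>0$, then*

$$\sum_j|a_j|=\Omega\!\left(\frac{n^{5/2}}{\varepsilon\log^2n}\right).$$

**Proof:** Let $k=\lfloor n/3\rfloor$, and take $w$ and $\Psi$ from Lemma 3 for $k$ variables. For $x\in\{1,-1\}^k$ and $k$-bit numbers $Y$ and $Z$, define

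$$f=[\,w\cdot x+(k+1)(Y-Z)\ge0\,].$$

Encoding $x$ by bits does not affect the bound on the weights of the variables. Put $W=\sum_j|a_j|$. We may assume that $W\le n^{c+3}$.

First set $Y=Z=0$. Since $\Psi$ is odd and has the sign of $w\cdot x$, we have $\mathbb E\,\Psi f=\frac12\mathbb E|\Psi|$. Lemma 3 gives

$$W\cdot O\!\left(\frac{\log n}n\right)\ \ge\ \mathbb E\,\Psi P\ \ge\ R\left(\tfrac12-\varepsilon\right)\mathbb E|\Psi|=\Omega(R\sqrt n).$$

Thus $W=\Omega(Rn^{3/2}/\log n)$.

Next set $x=(1,\dots,1)$, so that $f=[Y\ge Z]$. Regard functions of $(Y,Z)$ as matrices. The matrix $f$ is triangular and has rank $2^k$. A row of $g_j$ is determined by the weighted sum of the bits of $Y$, so $g_j$ has $n^{O(1)}$ distinct rows. Hence $P$ has rank $r=n^{O(1)}$.

The entries of $P$ are integers within $\varepsilon R$ of $0$ or of $R$. They take at most $4\varepsilon R+2$ values, and they determine $f$. By interpolation, $f$ is an entrywise polynomial in $P$ of degree $D\le4\varepsilon R+1$. The $i$th entrywise power of $P$ has rank at most $r^i$, so $2^k\le(r+1)^D$. Therefore $R=\Omega(n/(\varepsilon\log n))$. Combining the two bounds proves the theorem. ∎

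## 3 Concluding Remarks

With polynomial growth in size and no growth in depth, the large weights of a threshold network can be confined to its last two layers. One more layer removes them altogether and multiplies the size by $O(nm^{3/2})$.

Three questions remain. First, one layer of large weights does not suffice at depth 2 [4], but we do not know whether it suffices at depths $d\ge3$. Second, the construction in Theorem 2 is randomized, although the network it produces is, with high probability, correct on every input. The larger constructions of [2, 3, 7, 11] are explicit, and an explicit one of our size would be of interest. Third, Theorem 3 bounds the total coefficient weight of a uniform approximation. It does not exclude depth-2 networks with fewer elements that use larger output weights, or whose output sum only has the correct sign.
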